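# Epi-derivatives of integral functionals by projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorems of Loewen and Zheng on first- and second-order epi-differentiation under the integral sign in $L^2[0,T]$. The hypotheses are theirs: a composite integrand, a constraint qualification, quadratic lower bounds on difference quotients and, at second order, fully amenable data with convex constraint sets. Apart from Rockafellar's finite-dimensional theorem, which supplies the derivatives of the integrand, only elementary analysis and measure theory are used.

## 1. Introduction

Rockafellar [13] defined derivatives of extended-real-valued functions as epigraphical limits of difference quotients. He computed them to second order for *fully amenable* functions on $\mathbb R^m$. These are compositions of a piecewise linear-quadratic convex function with a $C^2$ mapping, subject to a constraint qualification.

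For an integral functional
$$\mathcal J(u)=\int_0^T f(t,u(t))\,dt,$$
one wants to compute these derivatives separately for each $t$ and then integrate. Do [3] justified this for convex integrands. Levy [8] and, independently, Loewen and Zheng [9] treated nonconvex integrands whose difference quotients obey suitable lower bounds. We return to this work at the end of Section 3.

This note reproves the main results of [9], its Theorems 3 and 5, together with its Corollary 4. We keep their numbering and assume nothing more. The difficulty is to construct, for a given direction $v$, directions $v_i\to v$ in $L^2$ along which the difference quotients of $\mathcal J$ have the right limit. We obtain them in one step, by projecting onto the epigraphs of the pointwise difference quotients in the metric $|x-x'|+|r-r'|^{1/2}$. Each of these epigraphs contains the origin, so dominated convergence applies. The square root makes the one estimate yield both $L^2$ convergence of the directions and $L^1$ convergence of the heights.

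Section 2 fixes the definitions and proves the one measurability fact we need. Section 3 contains the theorems.

## 2. Background material

Let $X$ be a normed space. Functions $g_i:X\to[-\infty,+\infty]$ *epi-converge* to $g$ if, for every $y\in X$,

- (i) $\liminf g_i(y_i)\ge g(y)$ for every sequence $y_i\to y$;
- (ii) $\limsup g_i(y_i)\le g(y)$ for some sequence $y_i\to y$.

Both conditions pass to subsequences. They imply
$$(y,r)\in\operatorname{epi}g\iff \operatorname{dist}\big((y,r),\operatorname{epi}g_i\big)\to0 \tag{1}$$
in any metric inducing the topology of $X\times\mathbb R$. Indeed, "$\Leftarrow$" follows from (i), and for "$\Rightarrow$" one takes $y_i$ from (ii) and uses the points $(y_i,\max\{r,g_i(y_i)\})$.

For $f$ finite at $x$, $w\in X^*$ and $h>0$, put
$$f_{x,h}(y)=\frac{f(x+hy)-f(x)}{h},\qquad f_{x,w,h}(y)=\frac{f(x+hy)-f(x)-h\langle w,y\rangle}{h^2/2}.$$
Then $f$ is *epi-differentiable* at $x$ if there is a function $f'_x$, with $f'_x(0)>-\infty$, to which $f_{x,h_i}$ epi-converges for every sequence $h_i\downarrow0$. Since $f_{x,h}(sy)=s f_{x,sh}(y)$ for $s>0$, the set $\operatorname{epi}f'_x$ is a cone.

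The set $\partial f(x)$ of *epigradients* consists of those $w$ for which
$$\liminf f_{x,h_i}(y_i)\ge\langle w,y\rangle\quad\text{whenever }h_i\downarrow0,\ y_i\to y. \tag{2}$$
When $f'_x$ exists, this says $\langle w,\cdot\rangle\le f'_x$, which is the definition in [9]. The *second epi-derivative* $f''_{x,w}$ relative to $w\in\partial f(x)$ is defined like $f'_x$, using the quotients $f_{x,w,h}$.

Now let $\sigma:\mathbb R^l\to\mathbb R$ be convex, and let $C\subseteq\mathbb R^k$ be nonempty, closed and convex. Write $\Psi_C$ for the indicator function of $C$, and $T_C$, $N_C$ for its tangent and normal cones. Gradients and normals are row vectors. For $C^1$ mappings $F:\mathbb R^m\to\mathbb R^l$ and $G:\mathbb R^m\to\mathbb R^k$, the constraint qualification at a point $u$ with $G(u)\in C$ is
$$\eta\in N_C(G(u)),\quad \eta G'(u)=0\quad\Longrightarrow\quad\eta=0. \tag{CQ}$$
As in [9], the following finite-dimensional result is taken as known. See [13, Theorem 4.5] and [14, 6.30, 10.6, 13.14].

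**Theorem 1** (Rockafellar). *Let $f=\sigma\circ F+\Psi_C\circ G$, let $G(u)\in C$, and assume (CQ) at $u$. Then $f$ is epi-differentiable at $u$, with*
$$f'_u(v)=\sigma'_{F(u)}(F'(u)v)+\Psi_{T_C(G(u))}(G'(u)v).$$
*The epigradients of $f$ at $u$ are the vectors*
$$w=\gamma F'(u)+\eta G'(u),\qquad \gamma\in\partial\sigma(F(u)),\quad \eta\in N_C(G(u)). \tag{3}$$
*If moreover $F$ and $G$ are $C^2$, $\sigma$ is piecewise linear-quadratic and $C$ is polyhedral, then $f''_{u,w}$ exists for every $w\in\partial f(u)$.*

An explicit expression for $f''_{u,w}$ is recorded in [9, (10)]. It may be substituted into Theorem 5 below, but plays no part in the proof.

A function $\rho:[0,T]\times\mathbb R^d\to\mathbb R$ is *Carathéodory* if it is measurable in $t$ and continuous in its second argument. Then $\rho(t,z(t))$ is measurable for every measurable $z$, as one sees by approximating $z$ by simple functions. We call the sets $S(t)=\{y:\rho(t,y)=0\}$ a *zero family*. Null sets of $t$ are discarded throughout.

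**Lemma 2.** *Let $S(t)\subseteq\mathbb R^d$ be a zero family of nonempty sets, let $z:[0,T]\to\mathbb R^d$ be measurable, and let $N:\mathbb R^d\to[0,\infty)$ be continuous, with $N(y)\to\infty$ as $|y|\to\infty$. Then there is a measurable $p$ such that $p(t)$ minimizes $N(y-z(t))$ over $y\in S(t)$.*

*Proof.* Replacing $\rho(t,y)$ by $|\rho(t,z(t)+y)|$, we may assume $z=0$ and $\rho\ge0$. For closed $Q\subseteq\mathbb R^d$ let $\mu_Q(t)=\inf\{N(y):y\in S(t)\cap Q\}$, which is attained when finite. We have $\mu_Q(t)\le s$ exactly when $\rho(t,\cdot)$ has infimum $0$ on the compact set $Q\cap\{N\le s\}$. This infimum can be taken over a fixed countable dense subset, so $\mu_Q$ is measurable. Hence so is $\{t:\mu_Q(t)=\mu_{\mathbb R^d}(t)\}$, the set of $t$ for which $Q$ contains a minimizer.

Enumerate the closed dyadic cubes. Let $Q_0(t)$ be the first unit cube containing a minimizer, and let $Q_{n+1}(t)$ be the first of the $2^d$ dyadic children of $Q_n(t)$ containing one. The centres of these cubes are measurable in $t$ and converge. Their limit $p(t)$ is a minimizer, because the minimizers form a closed set. $\square$

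## 3. Epi-derivatives of integral functionals

Let $\sigma$ and $C$ be as above, and let $F(t,x)$ and $G(t,x)$ be measurable in $t$ and $C^1$ in $x$. Set
$$f(t,x)=\sigma(F(t,x))+\Psi_C(G(t,x)),\qquad U(t)=\{x:G(t,x)\in C\},$$
and define $\mathcal J$ on $L^2=L^2([0,T];\mathbb R^m)$ as in the introduction. An integral is $+\infty$ whenever the positive part of its integrand is not integrable. Fix $u\in L^2$ with $\mathcal J(u)$ finite, so that $u(t)\in U(t)$ almost everywhere. Quotients and derivatives of $f(t,\cdot)$ carry an extra subscript $t$.

**Theorem 3.** *Let $c\ge0$ and $\phi\in L^1$. Assume, for almost every $t$, that (CQ) holds at $u(t)$ and that*
$$\frac{\sigma(F(t,u(t)+hx))-\sigma(F(t,u(t)))}{h}\ge\phi(t)-c|x|^2\qquad(h>0,\ x\in\mathbb R^m).$$
*Then $\mathcal J$ is epi-differentiable at $u$, and*
$$\mathcal J'_u(v)=\int_0^T f'_{t,u(t)}(v(t))\,dt\qquad(v\in L^2). \tag{4}$$

One lemma serves for both orders of differentiation. Note first that if the epigraphs of $q(t,\cdot)$ form a zero family, defined by $\rho$, then $q(t,v(t))$ is measurable for every measurable $v$. Indeed, $q(t,v(t))\le s$ exactly when $\rho(t,v(t),s)=0$.

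**Transfer Lemma.** *Let $q_i,q:[0,T]\times\mathbb R^m\to[-\infty,+\infty]$. Suppose that for each $i$ the sets $E_i(t)=\operatorname{epi}q_i(t,\cdot)$ form a zero family and contain the origin. Suppose also that $q_i(t,\cdot)$ epi-converges to $q(t,\cdot)$ for almost every $t$. Put $\mathcal I_i(v)=\int_0^Tq_i(t,v(t))\,dt$.*

*(a) The sets $E(t)=\operatorname{epi}q(t,\cdot)$ form a zero family and contain the origin.*

*(b) If $v\in L^2$, $r\in L^1$ and $(v(t),r(t))\in E(t)$ almost everywhere, then there are $v_i\to v$ in $L^2$ with $\limsup\mathcal I_i(v_i)\le\int_0^T r\,dt$.*

*(c) If there are $c\ge0$ and $\phi\in L^1$ with $q_i(t,x)\ge\phi(t)-c|x|^2$ for almost every $t$ and all $i$ and $x$, then $\mathcal I_i$ epi-converges on $L^2$ to $\mathcal I(v)=\int_0^Tq(t,v(t))\,dt$, and $\mathcal I>-\infty$.*

*Proof.* Put $N(x,r)=|x|+|r|^{1/2}$. Then $N(z-z')$ is a metric inducing the usual topology on $\mathbb R^m\times\mathbb R$. Let $\delta_i(t,z)$ be the distance from $z$ to $E_i(t)$ in this metric. It is measurable in $t$ by Lemma 2. Since $0\in E_i(t)$,
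$$\delta_i(t,z)\le N(z),\qquad |\delta_i(t,z)-\delta_i(t,z')|\le N(z-z'). \tag{5}$$

(a) By (5), $\limsup_i\delta_i$ is a Carathéodory function vanishing at $z=0$. By (1), its zero set is $E(t)$.

(b) Let $z=(v,r)$, and use Lemma 2 to choose a measurable point $(v_i(t),r_i(t))$ of $E_i(t)$ nearest to $z(t)$. Then
$$|v_i(t)-v(t)|^2+|r_i(t)-r(t)|\le\delta_i(t,z(t))^2\le2|v(t)|^2+2|r(t)|.$$
The middle term tends to $0$ almost everywhere by (1), and the right side is integrable. By dominated convergence, $v_i\to v$ in $L^2$ and $r_i\to r$ in $L^1$. Hence $\mathcal I_i(v_i)\le\int r_i\to\int r$.

(c) By the pointwise condition (ii), $q$ inherits the bound $\phi(t)-c|x|^2$. So either $\mathcal I(v)=+\infty$ or $r(t)=q(t,v(t))$ is integrable. Condition (ii) for $\mathcal I_i$ is trivial in the first case and follows from (b) in the second.

For (i), let $v_i\to v$ in $L^2$. Pass to a subsequence along which $\mathcal I_i(v_i)$ tends to its lower limit and $v_i\to v$ almost everywhere. Apply Fatou's lemma to the nonnegative functions $q_i(t,v_i(t))+c|v_i(t)|^2-\phi(t)$. The pointwise condition (i) and $\|v_i\|_2\to\|v\|_2$ give $\lim\mathcal I_i(v_i)\ge\mathcal I(v)$. $\square$

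The lemma applies to the quotients $f_{t,u(t),h}$, and to $f_{t,u(t),w(t),h}$ for $w\in L^2$. Each vanishes at $x=0$ and has the form $a(t,x)+\Psi_C(G(t,u(t)+hx))$ with $a$ Carathéodory. Its epigraph is therefore the zero set of the Carathéodory function
$$\max\{a(t,x)-r,\,0\}+\operatorname{dist}\big(G(t,u(t)+hx),\,C\big).$$
The associated integral functionals are $\mathcal J_{u,h}$ and $\mathcal J_{u,w,h}$, because $f(t,u(t))$ and $w(t)v(t)$ are integrable.

*Proof of Theorem 3.* Given $h_i\downarrow0$, take $q_i(t,\cdot)=f_{t,u(t),h_i}$. These functions epi-converge to $f'_{t,u(t)}$ by Theorem 1. They are at least $\phi(t)-c|x|^2$, since $\Psi_C\ge0$. Part (c) of the Transfer Lemma gives the result. $\square$

One more projection identifies the epigradients.

**Corollary 4.** *If (CQ) holds at $u(t)$ for almost every $t$, then*
$$\partial\mathcal J(u)\subseteq\{w\in L^2: w(t)\in\partial f(t,u(t))\text{ a.e.}\}.$$
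*Under the hypotheses of Theorem 3 the two sets are equal.*

*Proof.* Let $w\in\partial\mathcal J(u)$, and apply the Transfer Lemma to $q_i(t,\cdot)=f_{t,u(t),1/i}$. By (a), the cones $E(t)=\operatorname{epi}f'_{t,u(t)}$ form a zero family. Use Lemma 2 to choose a measurable point $p(t)=(v(t),r(t))$ of $E(t)$ nearest to $z(t)=(w(t),-1)$, now in the Euclidean norm. Since $0\in E(t)$, we have $|z-p|^2\le|z|^2$, that is,
$$|p|^2\le2\,z\cdot p=2(wv-r). \tag{6}$$
In particular $|p|\le2|z|$, so $v\in L^2$ and $r\in L^1$. Part (b) and (2) give $\langle w,v\rangle\le\int r$. Integrating (6), we find that $p=0$ almost everywhere.

Where $p(t)=0$, we have $|z(t)-\lambda e|^2\ge|z(t)|^2$ for all $e\in E(t)$ and $\lambda>0$. Expanding, dividing by $\lambda$ and letting $\lambda\downarrow0$ gives $z(t)\cdot e\le0$. This says that $w(t)x\le f'_{t,u(t)}(x)$ for all $x$, as required.

Under the hypotheses of Theorem 3, the reverse inclusion follows by integrating $w(t)v(t)\le f'_{t,u(t)}(v(t))$ and using (4). $\square$

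We come to the main theorem.

**Theorem 5.** *Let $F$ and $G$ be $C^2$ in $x$, let $\sigma$ be piecewise linear-quadratic, and let $C$ be polyhedral. Let $c\ge0$ and $\phi\in L^1$. Assume, for almost every $t$, that $U(t)$ is convex, that (CQ) holds at $u(t)$, and that*
$$\frac{\sigma(F(t,u(t)+hx))-\sigma(F(t,u(t)))-h\gamma F'(t,u(t))x}{h^2/2}\ge\phi(t)-c|x|^2 \tag{7}$$
*for all $h>0$, $x\in\mathbb R^m$ and $\gamma\in\partial\sigma(F(t,u(t)))$. Then $\mathcal J$ is twice epi-differentiable at $u$ relative to every $w\in\partial\mathcal J(u)$, and*
$$\mathcal J''_{u,w}(v)=\int_0^T f''_{t,u(t),w(t)}(v(t))\,dt\qquad(v\in L^2).$$

*Proof.* By Corollary 4, $w(t)\in\partial f(t,u(t))$ for almost every $t$. Fix such a $t$ and write $w(t)=\gamma F'(t,u(t))+\eta G'(t,u(t))$ as in (3). No measurability of $\gamma$ or $\eta$ is needed. As in [9], we check that
$$f_{t,u(t),w(t),h}(x)\ge\phi(t)-c|x|^2\qquad(h>0,\ x\in\mathbb R^m). \tag{8}$$
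The left side is $+\infty$ unless $u(t)+hx\in U(t)$. In that case convexity gives $G(t,u(t)+sx)\in C$ for $0<s\le h$, and so
$$\eta\,[G(t,u(t)+sx)-G(t,u(t))]\le0.$$
Dividing by $s$ and letting $s\downarrow0$ yields $\eta G'(t,u(t))x\le0$. Thus $w(t)x\le\gamma F'(t,u(t))x$, and (8) follows from (7).

Given $h_i\downarrow0$, the functions $q_i(t,\cdot)=f_{t,u(t),w(t),h_i}$ epi-converge to $f''_{t,u(t),w(t)}$ by Theorem 1. In view of (8), part (c) of the Transfer Lemma finishes the proof. $\square$

*Remark.* The hypotheses of Theorem 5 allow $\partial\mathcal J(u)$ to be empty, as for $f(t,x)=t^{-1/2}x$ and $u=0$. If it contains some $w$, then $\mathcal J$ is also once epi-differentiable at $u$. Indeed, for $h\le2$, (8) gives
$$f_{t,u(t),h}(x)=w(t)x+\tfrac h2 f_{t,u(t),w(t),h}(x)\ge-\tfrac12|w(t)|^2-|\phi(t)|-(c+\tfrac12)|x|^2,$$
and part (c) yields (4). So every $w$ in Theorem 5 is also an epigradient in the sense of [9].

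**Comparison to other work.** Theorems 3 and 5, the equality in Corollary 4, and the estimate (8) are due to Loewen and Zheng [9]. Their proof converts epi-convergence into an iterated limit of Moreau–Yosida approximates by a theorem of Attouch [1, Theorem 2.65]. It then moves an infimum inside the integral by the theory of normal integrands [12], and handles the upper and lower iterated limits by Fatou's lemma and monotone convergence. The interchange theorem is invoked again for the epigradients. The proof above dispenses with Attouch's theorem, the regularization parameter, the interchange theorem and the calculus of normal integrands. It uses Lemma 2, dominated convergence once, and Fatou's lemma once.

Levy [8] showed that twice epi-differentiability passes from the integrand to the functional under a uniform lower bound, so the principle in part (c) is already known for difference quotients. According to [9], he constructs sequences satisfying (i) and (ii) directly. Noll [11] also studies epi-derivatives of integral functionals. The full texts of these two papers were not available to me, and I cannot offer a line-by-line comparison with their proofs. Giner [5] gives much more general lower estimates than the Fatou argument in (c). Subdifferentials of nonconvex integral functionals are treated at length by Giner and Penot [6].

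The individual tools are classical. Lemma 2 is a special case of standard selection theorems, and its bisection follows the scheme of Kuratowski and Ryll-Nardzewski [7]. Nearest-point selection combined with dominated convergence is the idea behind the calculation of tangent cones in Lebesgue spaces by Aubin and Frankowska [2, Theorem 8.5.1]. For the convergence of selections, see also Salinetti and Wets [16] and Römisch [15]. Tangent cones to sets of selections in $L^p\times L^1$ were studied by Giner; see the account in [4]. The last step of the inclusion in Corollary 4 is the elementary part of Moreau's decomposition [10].

What is offered here is the way these tools are combined. A single distance function gives both the measurability of the limit integrand and the recovery sequence, with no truncation or diagonal argument, and a single further projection localizes the epigradients.
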